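# The Energy Cost of Online Scheduling under Non-Ideal Circuit Power: Asymptotically Tight Bounds for a Known Peak Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nan, Chen, Wang and Ni characterized the minimum-energy offline schedule for packets with deadlines under the Shannon power function and non-ideal circuit power. They proposed to run it online by rescheduling at each arrival. This paper determines how closely any online scheme can approach their benchmark at high load. Packets are divisible and reveal their deadlines on arrival, switching is free, and the traffic is known to be deliverable at a constant rate $R$. For a time-invariant channel with energy-efficiency maximizing rate $\theta<R$, the best competitive ratio is

$$\Big(1+O\big(\tfrac{\ln^2R}{R}\big)\Big)\Big(1+\frac1R\exp\frac{R^2-\theta^2}{2R}\Big)$$

as $R\to\infty$, uniformly in $\theta$. The lower bound holds for randomized schemes and a common deadline. The matching scheme is deterministic and allows arbitrary deadlines. Rescheduling, in contrast, has an infinite ratio whenever $R>\theta$ and $R\ge1$. We also treat block fading, where each block's gain and length are revealed when it starts and the gains lie in a known range of ratio $\Gamma$. For fixed circuit power and gain range, the best ratio is $(1+o(1))\sqrt{\Gamma e^R}/R$.

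## I. Introduction

A battery-powered transmitter saves radiated energy by sending slowly and saves circuit energy by switching off early. Deadlines limit both savings. For ideal circuits and known arrivals, the optimum is given by lazy scheduling [2] and the taut string [3]. Nan, Chen, Wang and Ni [1] included circuit power. They showed that the string should be clipped at the energy-efficiency (EE) maximizing rate, and gave a water-level version for fading channels. For unknown arrivals, they proposed to recompute the optimal schedule of the backlog whenever data arrive. This scheme was close to the offline optimum in their simulations, and further study of online schemes was left open.

Without circuit power, that scheme is the Optimal Available rule of Yao, Demers and Shenker [4]. For the power function $r^\alpha$ its competitive ratio is $\alpha^\alpha$ [5]. Better schemes and general lower bounds appear in [5], [6], and static power is treated in [7], [8]. These bounds grow with $\alpha$ and do not cover the exponential Shannon function.

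For the Shannon function and ideal circuits, Deshmukh and Vaze [9] obtained a logarithmic ratio when a known number of equal packets share a deadline. Their Remark 1 shows that no finite ratio is possible without that knowledge. Restricted to traffic deliverable at rate $R$, their two-packet example gives a lower bound of order $e^{R/4}$, while always sending at rate $R$ gives an upper bound of order $e^R/R$. Saurav and Vaze [10] proved exponential upper and lower bounds, again with different exponents, under an age-of-information constraint. We know of no earlier matching bounds for Shannon power and load $R$, even in the exponent.

In this paper, we find the best ratio as $R\to\infty$, including its leading constant and its dependence on circuit power. For fixed hardware and a static channel it is asymptotic to $e^{R/2}/R$, which is the square root of the peak signal-to-noise ratio divided by its logarithm. A large EE-maximizing rate $\theta$ postpones this loss until the load reaches about $\theta+\ln\theta$. The rescheduling scheme has no finite ratio once $R>\theta$ and $R\ge1$. Causally observed block fading over a fixed range multiplies the asymptotic ratio by $\sqrt\Gamma$.

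Two ideas come from [5], [6]: an adversary that may stop a stream at any moment, and a rate computed from past arrivals whose feasibility is checked interval by interval. Our scheme charges each arrival for the overload it adds to the offline problem, and uses a virtual constant-rate link to time the resulting extra service.

Section II sets up the models. Sections III and IV treat time-invariant and time-varying channels. Section V evaluates the bounds, and Section VI concludes. The proofs are in the Appendix.

## II. System Models

### A. Non-Ideal Circuit Power Consumption

As in [1], sending at rate $r>0$ nats per unit time over a channel of power gain $g$ consumes

$$P_g(r)=\frac{e^r-1}{g}+\rho,\qquad \rho\ge0 .$$

The off mode consumes nothing, and switching is free. The EE-maximizing rate $\theta_g\ge0$ and the least energy per nat $w_g=\inf_{r>0}P_g(r)/r$ satisfy

$$w_g=e^{\theta_g}/g,\qquad \rho=w_g(\theta_g-1)+1/g. \tag{1}$$

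Define $Q_g(r)=w_gr$ for $r\le\theta_g$ and $Q_g(r)=P_g(r)$ otherwise. This function is convex and never exceeds the consumed power. An average rate $r$ over an epoch can be realized at average power $Q_g(r)$, using on-off transmission at rate $\theta_g$ when $r<\theta_g$.

### B. Data Arrival and Deadline Processes

There are finitely many packets, numbered in order of arrival. Packet $j$ has size $a_j>0$ and must be sent within its window $I_j=[t_j,d_j)\subseteq[0,T)$. Transmission may be interrupted and resumed. Deadlines are arbitrary, which includes the first-in-first-out traffic of [1]. Put $G=\sum_ja_j$.

For an interval $I$, let $W(I)$ be the total size of the packets with $I_j\subseteq I$. The traffic has *load at most $R$* if $W(I)\le R|I|$ for every $I$.

We use the classical criterion for earliest-deadline-first (EDF) service [11]. A link that sends at rate $\sigma(t)$ whenever it has data meets all deadlines under EDF if

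$$\int_I\sigma(t)\,dt\ge W(I)\quad\text{for every interval } I\subseteq[0,T). \tag{2}$$

Indeed, if a deadline $d$ is missed, then (2) fails on the maximal interval $[t,d)$ throughout which some packet with deadline at most $d$ is pending. Thus the load is at most $R$ exactly when a link of constant rate $R$ can carry the traffic.

### C. Online Schemes

An online scheme knows $R$ and the power model, learns $(a_j,d_j)$ at time $t_j$, and must meet all deadlines. Let $E^*$ be the offline minimum energy. The *competitive ratio* of a scheme is the supremum of its expected energy divided by $E^*$, over all inputs of load at most $R$. The input is fixed before any random choices are made.

## III. Time-Invariant Channel

Let the gain $g$ be constant and known, write $\theta=\theta_g$, and measure energy in units of $w_g$. With $x_+=\max\{x,0\}$, the function $Q_g$ becomes

$$Q(r)=r+H(r),\qquad H(r)=\psi\big((r-\theta)_+\big),\qquad \psi(x)=e^x-1-x .$$

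Let $C^*(R)$ be the infimum of the competitive ratios of online schemes. If $R\le\theta$, sending at rate $\theta$ is feasible and optimal, so $C^*(R)=1$. From now on assume $R>\theta$, and put

$$\Delta=R-\theta,\qquad c=\frac{R^2-\theta^2}{2R}=\Delta-\frac{\Delta^2}{2R}.$$

### A. A Lower Bound for All Online Schemes

For $1\le m\le n$, let $\mathcal I_{n,m}$ consist of $m$ packets of size $R/n$, arriving at times $0,1/n,\ldots,(m-1)/n$, all with deadline $1$. Its load is at most $R$.

Before time $m/n$, a scheme cannot distinguish $\mathcal I_{n,m}$ from $\mathcal I_{n,n}$. A competitive guarantee therefore limits the energy spent by each such time. The next lemma bounds the data that can be sent under these limits. It is the majorization argument familiar from energy harvesting [12].

**Lemma 1.** *Let $\chi$ be increasing and concave on $[0,\infty)$ and differentiable on $(0,\infty)$. Let $B$ be convex on $[0,1]$, with $B(0)=0$ and slopes between two positive constants. Suppose that for every $n$ there is a random function $p\ge0$ with*

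$$\mathbb E\int_0^{m/n}p\,dt\le B(m/n)\quad(1\le m\le n),\qquad \mathbb E\int_0^1\chi(p)\,dt\ge R .$$

*Then $\int_0^1\chi(B'(\tau))\,d\tau\ge R$.*

*Proof:* See Appendix A.

**Theorem 1.** *On a time-invariant channel with $R>\theta$, every online scheme, deterministic or randomized, has competitive ratio at least*

$$\frac{\theta+\psi(c)}{R}.$$

*This holds already for equal packets with a common deadline.*

*Proof:* See Appendix B.

To see the source of $c$, note that the clipped offline rate for the data received by time $t$ is about $\max\{\theta,Rt\}$. Its integral over $[0,1]$ is $R-c$. An online scheme must run $c$ above this rate on average, and each extra nat per unit time multiplies its radiated power by about $e$.

### B. An Asymptotically Optimal Transmission Schedule

Let $V$ range over finite unions of intervals $[p,q)$, including the empty set. For a set $S$ of packets and $y\ge0$, define the *overflow*

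$$O_y(S)=\sup_V\Big\{\sum_{i\in S}m_i(V)-y|V|\Big\},\qquad m_i(V)=a_i\mathbf 1\{I_i\subseteq V\}. \tag{3}$$

A schedule $r$ that delivers $S$ sends at least $\sum_{i\in S}m_i(V)$ nats during $V$. Hence

$$O_y(S)\le\int(r(t)-y)_+\,dt . \tag{4}$$

We state the next lemma for general items, since Section IV will also treat fading blocks as items. It is an instance of Topkis's principle that partial maximization preserves supermodularity [13].

**Lemma 2.** *In (3), let the $m_i$ be any bounded, nondecreasing set functions with $m_i(\emptyset)=0$ and*

$$m_i(V)+m_i(V')\le m_i(V\cap V')+m_i(V\cup V').$$

*Order the items, and let $\delta_i$ be the increase of $O_y$ when item $i$ joins its predecessors. For $i\in S$, let $\delta_i^S$ be the increase when $i$ joins its predecessors in $S$. Then*

$$0\le\delta_i^S\le\delta_i\le\sup_Vm_i(V),\qquad \sum_{i\in S}\delta^S_i=O_y(S).$$

**Lemma 3.** *Let $b$ be positive, nondecreasing and absolutely continuous on $[p,q]$, and let $f:[p,q]\to[0,1]$ be measurable. Then*

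$$b(p)\exp\Big(\int_p^qf\,\frac{b'}{b}\Big)\le b(p)+\int_p^qf\,b' .$$

*Proof:* See Appendix C for both lemmas.

Lemma 2 says that the charges $\delta_i$ cover the overflow of every subset of packets, which will give feasibility. Lemma 3 will convert the charges into energy.

---

**Algorithm 1** Overflow-Driven Transmission

Choose $\lambda\in[0,\Delta]$ and set

$$k=c+\frac{\lambda^2}{2R},\qquad \beta=k-\lambda=\frac{(R-\lambda)^2-\theta^2}{2R}.$$

1. When packet $j$ arrives, compute
$$\delta_j(y)=O_y(\{1,\ldots,j\})-O_y(\{1,\ldots,j-1\}),\qquad z_j=\frac1{a_j}\int_\theta^R\delta_j(y)\,dy .$$
2. Simulate a *virtual link* that serves copies of all packets by EDF at constant rate $R$.
3. While the virtual link serves packet $j$, set $\sigma(t)=\theta+k+z_j$. While it is idle, set $\sigma(t)=\max\{\theta,\beta\}$.
4. Serve the real buffer by EDF at rate $\sigma(t)$, and switch off when it is empty.

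---

The numbers $z_j$ can be read from offline schedules. Let $s_j$ be the optimal ideal-circuit rate profile for the first $j$ packets [4], which is the taut string for first-in-first-out traffic. The packets it serves at rates above $y$ have their windows in $\{s_j>y\}$, so $s_j$ attains equality in (4). Therefore

$$a_jz_j=\tfrac12\int\big[(s_j-\theta)_+^2-(s_{j-1}-\theta)_+^2\big]dt .$$

One offline computation per arrival suffices. The proofs do not use this formula.

**Theorem 2.** *On a time-invariant channel with $R>\theta$, Algorithm 1 meets all deadlines of every input of load at most $R$. Its competitive ratio is at most*

$$\max\Big\{1,\frac{1+k}{R}\Big\}+\frac{\psi(k)}{R}+\frac{H(\beta)}{\beta}, \tag{5}$$

*where the last term is $0$ if $\beta\le\theta$.*

**Corollary 1.** *As $R\to\infty$, uniformly over $0\le\theta<R$,*

$$C^*(R)=\Big(1+O\big(\tfrac{\ln^2R}{R}\big)\Big)\Big(1+\frac{e^{c}}{R}\Big).$$

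*Algorithm 1 attains this with $\lambda=\min\{\Delta,\ln R\}$.*

*Proof:* See Appendix D for both statements.

For fixed $\theta$, the ratio is asymptotic to $e^{R/2}/R$. Uniformity in $\theta$ also locates the load at which knowledge of the future starts to matter. If $x$ is fixed and $\theta\to\infty$, then

$$C^*(\theta+\ln\theta+x)\longrightarrow1+e^x .$$

### C. The Rescheduling Scheme

The online scheme of [1, Sec. III-D] follows an optimal schedule for the current backlog until the next arrival. Such a schedule need not be unique, because on-off periods can be placed in several ways.

**Proposition 1.** *Let $R>\theta$. On $\mathcal I_{n,n}$, the offline energy is at most $Q(R)$. For every placement of on-off periods, the rescheduling scheme uses energy $\Omega(n^{R-1})$ if $R>1$, and $\Omega(\ln n)$ if $R=1$. The implied constants depend only on $R$ and $\theta$.*

*Proof:* See Appendix E.

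The input is a periodic stream of equal packets. If $\rho g\ge1$, then $\theta\ge1$ by (1), so any excess of the load over $\theta$ makes the ratio of rescheduling infinite.

## IV. Generalization to Time-Varying Channel

Let $[0,T)$ be divided into finitely many blocks, each with a constant gain in a known range $[g_0,g_1]$. The gains are otherwise arbitrary. The scheduler learns the gain and length of a block when it starts. Let $C^*_\Gamma(R)$ be the best competitive ratio over all such channels and all traffic of load at most $R$. Energy is no longer normalized.

Write $w_0=w_{g_0}$, $w_1=w_{g_1}$ and $\theta=\theta_{g_0}$. Assume $\Delta=R-\theta>0$, and put

$$\Gamma=\frac{g_1}{g_0},\qquad U=\ln\Gamma,\qquad \gamma=\frac{w_0}{w_1}\in[1,\Gamma],\qquad \bar w=\frac{e^R}{g_0}.$$

The clipped water-filling rate of [1] at water level $w$ is

$$\varphi_g(w)=\ln(gw)\,\mathbf 1\{w>w_g\}.$$

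It is nondecreasing in both $g$ and $w$. Differentiation in $r$ shows that

$$Q_g(r)=\int_0^\infty\big(r-\varphi_g(w)\big)_+dw . \tag{6}$$

Abbreviate $\varphi_{g_0}$ and $\varphi_{g_1}$ to $\varphi_0$ and $\varphi_1$, and define

$$b(w)=Rw+\int_0^w(\varphi_1-\varphi_0),\qquad J=\int_{w_1}^{\bar w}\frac{R-\varphi_0(w)}{b(w)}\,dw,\qquad C_0=\frac{e^{R-J}}{g_0Rw_1}.$$

Note that $b(w)\ge Rw$ and $b(w_1)=Rw_1$.

The scheme treats the unseen channel as having gain $g_1$, and charges each block for the capacity it takes away. At level $w$, a time interval $X$ of gain $g$ is an item with

$$m_X(V)=\big(\varphi_1(w)-\varphi_g(w)\big)\,|X\cap V| .$$

Packets are items as before. Let $\widetilde O_w$ be the overflow (3) of these items with $y=\varphi_1(w)$. Lemma 2 applies to it.

---

**Algorithm 2** Overflow-Driven Water-Filling

Set $\lambda=\ln R$, $L=1+\ln(\gamma R)$, and $\kappa=R-J+L^2/(2R)$.

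1. Maintain a list of items. When a block starts, cut it at the deadlines of the packets already listed, and append the resulting *pieces*. Append each packet when it arrives, after any block that starts at the same time.
2. Let $\delta_i(w)$ be the increase of $\widetilde O_w$ caused by appending item $i$.
3. Run the virtual link of Algorithm 1. If $t$ lies in piece $X$ and the virtual link serves packet $j$, set
$$f_t(w)=\frac{1}{b'(w)}\Big(\frac{R\,\delta_j(w)}{a_j}+\frac{\delta_X(w)}{|X|}\Big).$$
Omit the first term if the virtual link is idle.
4. While the real buffer is nonempty, serve it by EDF at rate
$$\sigma(t)=\ln\frac{g(t)}{g_0}+\kappa+\int_{w_1}^{\bar w}f_t\,\frac{b'}{b}\,dw-\lambda\,\mathbf 1\{\text{virtual link idle}\}.$$

---

**Theorem 3.** *In this block-fading model, suppose that $R>\theta$, $R\ge1$ and $L\le R/4$. Then*

$$C_0-\frac\gamma R\ \le\ C^*_\Gamma(R)\ \le\ \Big(1+\frac4R\Big)e^{L^2/(2R)}\,C_0+\frac{4\gamma\theta}{R}.$$

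*The lower bound holds for randomized schemes, and Algorithm 2 satisfies the upper bound. Moreover,*

$$C_0=\frac1R\exp\Big(\Delta-\frac{\Delta^2}{2(R+U)}+\eta\Big),\qquad -\frac1R\le\eta\le\frac{\theta+U}{R+\theta+U}\ln\gamma . \tag{7}$$

*Proof:* See Appendix F.

Thus $C^*_\Gamma(R)\sim C_0$ whenever $R\to\infty$ with $R>\theta$, $\ln\gamma=o(\sqrt R)$ and $\gamma=o(C_0)$. The exponent in (7), apart from $\eta$, equals $\big((R+U)^2-(\theta+U)^2\big)/\big(2(R+U)\big)$. This gives the following.

**Corollary 2.** *For fixed $\rho$, $g_0$ and $g_1$, as $R\to\infty$,*

$$C^*_\Gamma(R)=(1+o(1))\,\frac{\sqrt{\Gamma e^R}}{R}.$$

The square root of a price range is familiar from online search [14]. Here it multiplies the cost of unknown arrivals.

## V. Numerical Results

The table evaluates the bounds of Section III for the parameters used in [1], namely $\rho=3$ and $g=2$, which give $\theta\approx1.815$. Entries are rounded values of the formulas. The constant-rate scheme always sends at rate $R$ and has ratio $Q(R)/R$.

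| Load $R$ | Lower bound (Theorem 1) | Upper bound (5), $\lambda=1$ | Constant rate | Rescheduling |
|---|---|---|---|---|
| 4 | 1.03 | 1.71 | 2.43 | $\infty$ |
| 8 | 5.18 | 6.58 | 60.8 | $\infty$ |
| 12 | 28.9 | 34.6 | $2.2\times10^3$ | $\infty$ |
| 16 | 168 | 197 | $9.0\times10^4$ | $\infty$ |

In the last three rows, the guarantee of Algorithm 1 is within 30% of the best possible. These are worst-case ratios, so they do not contradict the averages over random inputs reported in [1].

## VI. Conclusion

For a known load bound $R\to\infty$, we determined the best competitive ratio against the offline benchmark of [1], including its leading constant. The result is uniform in the circuit power for a time-invariant channel, and extends to causally observed block fading under the conditions of Section IV. Rescheduling has an infinite ratio for $R>\theta$ and $R\ge1$, while the overflow-driven schemes are asymptotically optimal. The exact ratio at a finite load $R>\theta$ remains open.

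## Appendix

### A. Proof of Lemma 1

Fix $n$, and let $h_i=n\big[B(i/n)-B((i-1)/n)\big]$. Let $p_i$ be the expected average of $p$ over the $i$th slot $[(i-1)/n,i/n)$. The tangent to $\chi$ at $h_i$ gives

$$R\le\frac1n\sum_i\chi(h_i)+\frac1n\sum_i\chi'(h_i)(p_i-h_i).$$

The $h_i$ are positive and nondecreasing, so the $\chi'(h_i)$ are nonnegative and nonincreasing. All partial sums of $p_i-h_i$ are nonpositive. Summation by parts shows that the second sum is nonpositive.

As $n\to\infty$, the step functions with values $h_i$ converge boundedly to $B'$ almost everywhere. This proves the claim. ∎

### B. Proof of Theorem 1

For $x,y\ge0$ we have $\psi(x+y)=e^y\psi(x)+(1+x)(e^y-1)-y$. Consequently

$$e^y\psi(x)\le\psi(x+y)\le e^y\psi(x)+(1+x)(e^y-1). \tag{8}$$

Let $C>1$ be at least the ratio of the scheme. On $\mathcal I_{n,m}$, the constant average rate $Rm/n$ is feasible, because at least $\min\{Rt,Rm/n\}$ nats have arrived by time $t$. Hence $E^*\le Q(Rm/n)$.

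Let $r(t)$ be the scheme's rate on $\mathcal I_{n,n}$. Before time $m/n$ it has the same distribution as on $\mathcal I_{n,m}$. The expected energy on the latter input is therefore at least $Rm/n+\mathbb E\int_0^{m/n}H(r)$, so

$$\mathbb E\int_0^{m/n}H(r)\,dt\le B(m/n),\qquad B(\tau)=C\,Q(R\tau)-R\tau .$$

Also $\int_0^1r=R$ and $r\le\theta+\psi^{-1}(H(r))$. Lemma 1, with $p=H(r)$ and $\chi=\theta+\psi^{-1}$, gives

$$\Delta\le\int_0^1\psi^{-1}(B'(\tau))\,d\tau .$$

Put $K=R(C-1)$. For $\tau<\theta/R$ we have $B'=K$. For $\tau>\theta/R$ we have $B'\le(K+R)e^{R\tau-\theta}$, and (8) gives $\psi^{-1}(B')\le\psi^{-1}(K+R)+R\tau-\theta$. Integrating and using the concavity of $\psi^{-1}$,

$$\Delta\le\frac\theta R\psi^{-1}(K)+\frac\Delta R\psi^{-1}(K+R)+\frac{\Delta^2}{2R}\le\psi^{-1}(K+\Delta)+\frac{\Delta^2}{2R}.$$

Thus $K+\Delta\ge\psi(c)$, which is $C\ge(\theta+\psi(c))/R$. ∎

### C. Proofs of Lemmas 2 and 3

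*Lemma 2.* Write $F(S,V)$ for the expression maximized in (3). For $S\subseteq S'$ and $i\notin S'$,

$$F(S\cup\{i\},V)+F(S',V')\le F(S,V\cap V')+F(S'\cup\{i\},V\cup V').$$

The length terms on the two sides agree. Items of $S$ satisfy the assumed inequality, and the other items are covered by monotonicity. Taking suprema gives

$$O_y(S\cup\{i\})-O_y(S)\le O_y(S'\cup\{i\})-O_y(S'),$$

and hence $\delta_i^S\le\delta_i$. Adding item $i$ raises each value of $F$ by an amount in $[0,\sup m_i]$, which gives the outer bounds. The sum telescopes, since $O_y(\emptyset)=0$. ∎

*Lemma 3.* Let $h(x)=b(p)\exp\int_p^xfb'/b$. Since $f\le1$, we have $h\le b$. Therefore $h'=hfb'/b\le fb'$ almost everywhere. Integrate over $[p,q]$. ∎

### D. Proofs of Theorem 2 and Corollary 1

*Feasibility.* Fix an interval $I$ of length $\ell$. Let $S$ be the set of packets with windows in $I$, and put $v=W(I)/\ell\le R$. If $v\le\theta$, then (2) holds because $\sigma\ge\theta$.

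Suppose $v>\theta$. Lemma 2 and the choices $V=I$ and $V=\emptyset$ give

$$\sum_{j\in S}a_jz_j\ge\int_\theta^RO_y(S)\,dy\ge\ell\int_\theta^R(v-y)_+dy=\frac{\ell(v-\theta)^2}{2}.$$

The virtual link meets all deadlines. It therefore spends time $a_j/R$ inside $I$ on each $j\in S$, and during that time $\sigma=\beta+\theta+\lambda+z_j$. At all other times $\sigma\ge\beta$. Hence

$$\frac1\ell\int_I\sigma-v\ \ge\ \beta+\frac{v(\theta+\lambda)}R+\frac{(v-\theta)^2}{2R}-v=\frac{(R-\lambda-v)^2}{2R}\ge0 .$$

This proves (2).

*Energy.* Apply Lemma 3 on $[\theta,R]$ with $b(y)=e^{y-\theta}$ and $f=\delta_j/a_j$. Multiply by $a_j$ and sum over all packets to obtain

$$\sum_ja_je^{z_j}\le G+\int_\theta^Re^{y-\theta}O_y(\text{all packets})\,dy\le E^*. \tag{9}$$

The last step uses (4) and the identity $H(r)=\int_\theta^\infty(r-y)_+e^{y-\theta}dy$.

The real link sends only at rates of at least $\theta$, so its energy is $G+\int H(r)$. The times when the virtual link is idle contribute at most $GH(\beta)/\beta$ to this integral. By (8) and (9), the other times contribute at most

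$$\sum_j\frac{a_j}R\,\psi(k+z_j)\le\frac{\psi(k)}RE^*+\frac{1+k}R(E^*-G).$$

Adding these terms and using $G\le E^*$ proves (5). ∎

*Corollary 1, upper bound.* Take $\lambda=\min\{\Delta,\ln R\}$. Then $e^k=e^c(1+O(\ln^2R/R))$, and $1+k\le R$ for large $R$ because $c\le R/2$.

The last term of (5) vanishes unless $\beta>\theta$. In that case $\lambda=\ln R$, since $\lambda=\Delta$ gives $\beta=0$. Also $2k>\theta+c\ge R/2$, since $c\ge\Delta/2$. Thus

$$\frac{H(\beta)}\beta\le\frac{e^k}{R\,(R/4-\ln R)}=O(e^c/R^2).$$

*Corollary 1, lower bound.* The bound of Theorem 1 equals $1+e^c/R-(1+c+\Delta)/R$. As $\Delta\le2c$, the relative error is at most $(1+3c)/(R+e^c)$. This is $O(\ln R/R)$ both for $c\le\ln R$ and for $c>\ln R$. ∎

### E. Proof of Proposition 1

The offline bound was shown in Appendix B. Let $q_m$ be the backlog divided by the remaining time, just after the arrival at which $m$ slots remain.

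An optimal schedule for this backlog has rate at most $\max\{\theta,q_m\}$, and constant rate $q_m$ if $q_m\ge\theta$. For $m\ge2$ it follows that $(m-1)q_{m-1}\ge mq_m-\max\{\theta,q_m\}+R$, that is,

$$q_{m-1}-q_m\ge\frac{R-(\theta-q_m)_+}{m-1}.$$

The numerator is at least $\Delta$, so $q_m\ge\Delta\ln(n/m)$. Hence $q_m\ge\theta$ for $m\le M:=\lfloor ne^{-\theta/\Delta}\rfloor$. In that range the numerator equals $R$, which gives $q_m\ge\theta+R\ln(M/m)$.

Since $Q(r)\ge e^{r-\theta}-1$ for $r\ge\theta$, the energy is at least

$$\frac1n\sum_{m=1}^M\Big[\Big(\frac Mm\Big)^R-1\Big].$$

As $M=\Theta(n)$, both claims follow. ∎

### F. Proof of Theorem 3

*1) Lower bound.* Use the packets of $\mathcal I_{n,m}$ and blocks of length $1/n$. Let the gain be $g_0$ before $\tau=m/n$ and $g_1$ afterwards. This input agrees with the one for $m=n$ before time $\tau$.

For $0<\tau\le1$, the function

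$$D_\tau(w)=R\tau-\tau\varphi_0(w)-(1-\tau)\varphi_1(w)=\tau b'(w)-\varphi_1(w)$$

is nonincreasing in $w$ and changes sign at a level $w(\tau)\in[w_1,\bar w]$. For $i=0,1$, choose $r_i$ between the left and right limits of $\varphi_i$ at this level, so that $\tau r_0+(1-\tau)r_1=R\tau$.

Then $r_0\le R$, so it is feasible to use average rate $r_0$ before $\tau$ and $r_1$ afterwards. For $w\ne w(\tau)$, the numbers $r_0-\varphi_0(w)$ and $r_1-\varphi_1(w)$ never have opposite signs. By (6),

$$E^*\le\Phi(\tau):=\int_0^\infty\big(\tau b'(w)-\varphi_1(w)\big)_+dw .$$

The function $\Phi$ is convex, $\Phi(0)=0$, and $\Phi'(\tau)=b(w(\tau))\in[Rw_1,b(\bar w)]$ almost everywhere. For $w\in(w_1,\bar w)$, the set of $\tau\in(0,1)$ with $D_\tau(w)>0$ has measure $(R-\varphi_0(w))/b'(w)$. Fubini's theorem therefore gives

$$\int_0^1\ln\Phi'(\tau)\,d\tau=\ln b(w_1)+\int_{w_1}^{\bar w}\frac{b'}{b}\cdot\frac{R-\varphi_0}{b'}\,dw=\ln(Rw_1)+J .$$

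Let $p$ be the power of a scheme of ratio $C$ on the input with $m=n$. Its rate is at most $\chi(p)=\ln(1+g_0p)$, and Lemma 1 applies with $B=C\Phi$. Since $g_0\Phi'\ge Rg_0w_1\ge R/\gamma$,

$$R\le\int_0^1\ln(1+Cg_0\Phi')\,d\tau\le\ln\Big(C+\frac\gamma R\Big)+\ln(g_0Rw_1)+J .$$

Thus $C\ge C_0-\gamma/R$.

*2) Two estimates.* Using $b\ge Rw$ and substituting $y=\ln(g_0w)$, we get $J\le\ln\gamma+\Delta^2/(2R)$. Hence

$$\sigma(t)\ge\kappa-\lambda\ge R/2-L\ge R/4. \tag{10}$$

Next, for $g=g_0e^u\in[g_0,g_1]$, we claim that

$$\int_{w_1}^{w_0}\varphi_g(w)\,\frac{dw}w\le u(1+\ln\gamma). \tag{11}$$

Put $x=\ln(w_0/w_g)$. Then $0\le x\le\ln\gamma$, and $x\le u$ because $P_{g_0}\le e^uP_g$. The integral is at most $x(\theta+u)$, so it suffices to show $x\theta\le u$.

This is immediate for $\theta\le1$. For $\theta>1$, (1) gives $w_g(\theta_g-1)\ge w_0(\theta-1)$ and $\theta_g=\theta+u-x$. Therefore

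$$\theta+u-x-1\ge e^x(\theta-1)\ge(1+x)(\theta-1),$$

which is $u\ge x\theta$.

*3) Feasibility.* Fix $I=[p,q)\subseteq[0,T)$ of length $\ell$, and write $W(I)=(R-z)\ell$ with $z\ge0$. Let $\bar u$ and $\bar\varphi(w)$ be the averages over $I$ of $\ln(g(t)/g_0)$ and $\varphi_{g(t)}(w)$. Let $S$ consist of the packets with windows in $I$ and all pieces that meet $I$.

We first show that a piece $X\in S$ not contained in $I$ has $\delta_X^S=0$. If $X$ starts before $p$, it precedes every packet of $S$ in the list. Otherwise $q$ is interior to $X$. The packets of $S$ listed before $X$ then have deadlines at most $q$, and these are not interior to $X$ because of the cuts. In both cases, no earlier packet of $S$ has a window meeting $X$. Removing $X$ from $V$ therefore loses no packet term and deletes only the nonpositive net term $-\varphi_g(w)|X\cap V|$. So $\delta^S_X=0$.

Every other piece of $S$ lies in $I$, and the virtual link serves every packet of $S$ inside $I$. By Lemma 2,

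$$\int_If_t(w)\,b'(w)\,dt\ge\widetilde O_w(S)\ge\ell\,\big(R-z-\bar\varphi(w)\big)_+ .$$

The virtual link is idle for at most $\ell z/R$ time in $I$. Put $s=z+\bar u$. The definitions of $\sigma$, $\kappa$ and $J$ now give

$$\frac1\ell\int_I\sigma-(R-z)\ge\frac{L^2}{2R}+s-\frac{\lambda z}R-\int_{w_1}^{\bar w}\frac{\min\{R-\varphi_0,\;z+\bar\varphi-\varphi_0\}}{b}\,dw. \tag{12}$$

The numerator in the last integral is nonnegative, so we may replace $b$ by $Rw$. On $(w_1,w_0)$ we have $\varphi_0=0$, and by (11) this range contributes at most $s(1+\ln\gamma)/R$. On $(w_0,\bar w)$ we have $\bar\varphi-\varphi_0=\bar u$. With $s'=\min\{s,R\}$, this range contributes at most

$$\frac1R\int_0^R\min\{x,s\}\,dx=s'-\frac{s'^2}{2R}.$$

Since $z\le s$, $s\ge s'$ and $L\le R$, the right side of (12) is at least

$$\frac{L^2}{2R}+s\Big(1-\frac LR\Big)-s'+\frac{s'^2}{2R}\ \ge\ \frac{(L-s')^2}{2R}\ \ge\ 0 .$$

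Thus (2) holds.

*4) Energy.* Every feasible schedule $r$ satisfies $\widetilde O_w(\text{all items})\le\int(r(t)-\varphi_{g(t)}(w))_+dt$, by the argument for (4). All $\varphi_g$ vanish below $w_1$, so (6) gives

$$E^*\ge Gw_1+\int_{w_1}^{\bar w}\widetilde O_w(\text{all items})\,dw. \tag{13}$$

Since $b'=R+\varphi_1-\varphi_0$, Lemma 2 gives $0\le f_t\le1$. It also gives $\int_0^Tf_tb'\,dt=\widetilde O_w(\text{all items})$.

Put $C_1=e^{L^2/(2R)}C_0$, so that $e^\kappa/g_0=C_1b(w_1)$. By Lemma 3, the radiated power is at most

$$\frac{e^{\sigma(t)}}{g(t)}\le C_1\,R^{-\mathbf 1\{\text{virtual link idle}\}}\Big(Rw_1+\int_{w_1}^{\bar w}f_t\,b'\,dw\Big).$$

The virtual link is busy for total time $G/R$. By (10), the real link is on for total time at most $4G/R$. Integrating over its on-time, adding circuit energy and using (13), the total energy is at most

$$C_1E^*+(C_1w_1+\rho)\frac{4G}R .$$

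Finally, $Gw_1\le E^*$, and $\rho\le\theta w_0=\gamma\theta w_1$ by (1). This proves the upper bound.

*5) Evaluation of $C_0$.* We have $\ln(RC_0)=\Delta+\ln\gamma-J$. Split $J=J_1+J_2$ at $w_0$.

On $(w_1,w_0)$ we have $Rw\le b\le(R+\theta+U)w$. Therefore

$$0\le\ln\gamma-J_1\le\frac{\theta+U}{R+\theta+U}\ln\gamma .$$

For $w\ge w_g$, (1) gives $\int_0^w\varphi_g=w\ln(gw)-w-\rho+1/g$. Hence $b(w)=(R+U)w-1/g_0+1/g_1$ for $w\ge w_0$, and

$$J_2=\int_\theta^R\frac{R-y}{R+U-(1-1/\Gamma)e^{-y}}\,dy .$$

The denominator lies between $R$ and $R+U$, so

$$0\le J_2-\frac{\Delta^2}{2(R+U)}\le\int_0^\infty\frac{e^{-y}}{R+U}\,dy\le\frac1R .$$

This proves (7). ∎
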